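# Optimal Bandwidth Selection in Nonparametric Regression without Knowing the Range of Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandwidth selectors for multivariate regression with correlated errors are known to be asymptotically optimal when the correlation function is integrable and the order of the best bandwidth is supplied in advance. We remove both requirements. We propose a selector for local linear regression that uses no information about the errors. In dimension at least two, it asymptotically minimizes the mean integrated square error for every sequence of nonnegative isotropic correlation functions whose integral over the domain vanishes at some polynomial rate. This includes long-range dependence and correlations that obey no scaling law. For nonstationary errors with only two moments, we prove an oracle inequality with leading constant one for the actual risk of the selected estimator. These results assume Hölder continuous second derivatives, and we show that continuity alone is insufficient for any selector. Continuity does suffice, for a second selector, when the correlation range is small relative to the optimal bandwidth.

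**Keywords:** Nonparametric regression, Correlated errors, Bandwidth, Long-range dependence, Oracle inequality

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, follow the model
$$Y_i=\mu(X_i)+\varepsilon_i,\tag{1}$$
where the $X_i$ are independent with density $f$ on a compact set $\mathcal X\subset\mathbb R^D$. Write $\mathbf X$ for the whole design. The error vector satisfies
$$\mathrm E(\varepsilon\mid\mathbf X)=0,\qquad \mathrm{Cov}(\varepsilon\mid\mathbf X)=\Gamma,$$
and its law may change with $n$. The standard spatial example is $\Gamma_{ij}=\sigma^2\rho_n(|X_i-X_j|)$ with an unknown correlation function $\rho_n$.

Cross-validation mistakes correlated noise for signal; see the review of Opsomer et al [1]. For equally spaced time series, remedies include leaving out blocks [2], estimating the variance constant without a correlation model [3], and estimating a long-memory parameter [4]. Hall et al [5] allow almost arbitrarily long dependence, provided that a block length or leave-out number is suitably chosen. For spatial data, Francisco-Fernández and Opsomer [6] fit a parametric correlation. Kernels that vanish at the origin avoid such a fit under short-range dependence [7, 8]. For one-dimensional regression with Gaussian errors, Caron et al [9, 10] obtain oracle inequalities under short and long memory. Their leading constants exceed one, and their theoretical penalties involve the unknown dependence.

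The closest result is Theorem 1 of Liu and Kong [11]. They take $\Gamma_{ij}=\sigma^2\rho_n(|X_i-X_j|)$, with vanishing fourth cumulants. They assume that for some $\alpha\in(0,1]$, $C_\rho>0$ and $\tau_n=O(n^{-\alpha/(D+4)})$,
$$n^\alpha\!\int|\rho_n(|u|)|\,du=O(1),\qquad n^\alpha\!\int\rho_n(|u|)\,du\to C_\rho,\qquad n^\alpha\!\int_{|u|\ge\tau_n}|\rho_n(|u|)|\,du\to0.\tag{LK}$$
Their theorem states that a selector built from an annular kernel asymptotically minimizes the Mean Integrated Square Error (MISE). The search is confined to bandwidths of exact order $n^{-\alpha/(D+4)}$, so $\alpha$ must be known. The hole in the kernel must also be wide enough for the unknown $\tau_n$. Moreover, (LK) excludes nonintegrable correlations, among them the inverse quadratic model of their simulations.

Our first contribution is a selector that is asymptotically optimal with no knowledge of $\alpha$ or $\tau_n$, and far outside (LK). For $D\ge2$ it covers nonnegative isotropic correlations of any shape. We also bound the expected loss of the estimator at the selected bandwidth, which is not controlled by evaluating the MISE curve there. That bound needs neither stationarity nor fourth moments.

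Our second contribution concerns smoothness. The results above ask slightly more of $\mu$ than the two continuous derivatives used in [11]. We prove that, with only two continuous derivatives, no selector is optimal throughout (LK) when $\alpha$ is unknown. If $\tau_n=o(n^{-\alpha/(D+4)})$, however, a simple second selector is optimal.

Several ingredients have precedents. Estimating the bias from fits at larger bandwidths is standard [12, 13]. Our variance estimate has the form of the bias estimate of Goldenshluger and Lepski [14], with the roles of bias and variance exchanged. Comparing fits without knowing the noise level is the idea of the quasi-optimality rule [15], and our first impossibility result is in the spirit of Bakushinskii's veto [16].

Section 2 gives the procedure and the main theorem. Section 3 treats minimal smoothness and the limits of adaptation. Section 4 discusses what remains open. All proofs are in the Appendix.

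## 2 Bandwidth Selection

### 2.1 Method and theoretical properties

We write $|\cdot|$ for the Euclidean norm, $\|u\|^2=\int_{\mathcal X}u^2f$, and $k_h(u)=h^{-D}k(u/h)$ for a function $k$ on $\mathbb R^D$. The relation $x_n\asymp y_n$ means that $x_n/y_n$ and $y_n/x_n$ are bounded in probability.

Throughout, $\mathcal X$ is the closure of a known bounded open set with Lipschitz boundary, scaled to have diameter at most one. The density $f$ is continuous and positive on $\mathcal X$, and $\mu$ is the restriction of a $C^2$ function on $\mathbb R^D$. The kernel satisfies the following conditions.

**C1:** $K$ is a symmetric Lipschitz probability density, supported in the unit ball, with $K(0)>0$.

**C2:** $\int uu^TK(u)\,du=\mu_2(K)I_D$.

The spherical Epanechnikov kernel qualifies, as does the product version after rescaling. Let $\widehat\mu_h$ be the local linear estimator with kernel $K$ and bandwidth $h$, and set
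$$\mathrm{ISE}(h)=\|\widehat\mu_h-\mu\|^2,\qquad \mathrm{MISE}(h)=\mathrm E[\mathrm{ISE}(h)\mid\mathbf X].$$
With $\Delta$ the Laplacian, the integrated squared bias is asymptotically $Bh^4$, where
$$B=\tfrac14\mu_2(K)^2\int_{\mathcal X}(\Delta\mu)^2f.$$
We always assume $B>0$. Each result below uses some of the following assumptions.

**A1:** $|\Gamma_{ij}|\le C\bar\rho_n(X_i-X_j)$ for an even function $\bar\rho_n:\mathbb R^D\to[0,1]$ with $\bar\rho_n(0)=1$, and
$$m_n:=\int_{|u|\le1}\bar\rho_n(u)\,du=O(n^{-\gamma})\quad\text{for some }\gamma>0.$$

**A2:** The density $f$ is Hölder continuous on $\mathcal X$, and the second derivatives of $\mu$ are Hölder continuous near $\mathcal X$, with some exponent $\beta\in(0,1]$.

**A3:** $\mathrm{Var}(\varepsilon^TA\varepsilon\mid\mathbf X)\le C\operatorname{tr}(A\Gamma A\Gamma)$ for all nonnegative definite matrices $A$.

**A4:** $\Gamma_{ij}=\sigma(X_i)\sigma(X_j)\rho_n(|X_i-X_j|)$, where $\sigma(\cdot)$ is positive and Hölder continuous, and $\rho_n(|\cdot|)$ is a correlation function on $\mathbb R^D$. In this case we take $\bar\rho_n(u)=|\rho_n(|u|)|$.

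A correlation function here means a mixture of a continuous one and the nugget $I(u=0)$. None of $\bar\rho_n$, $\gamma$, $\beta$ or $\sigma$ is known. Assumption A3 holds with $C=2$ when the fourth cumulants vanish, so the errors of [11] satisfy A1, A3 and A4.

To describe the size of the risk, put
$$a_n(t)=\frac1n+\int_{|u|\le\min(t,1)}\bar\rho_n(u)\,du,\qquad v_n(h)=\sup_{t\ge h}\frac{a_n(t)}{t^D}.$$
Let $h_n$ be the unique solution of $h^4=v_n(h)$, and let $r_n=h_n^4$. Under A4 and (LK), $r_n\asymp n^{-4\alpha/(D+4)}$. For the long-range model
$$\rho_n(t)=(1+t^2/\lambda_n^2)^{-\kappa/2},\qquad\lambda_n=n^{-\alpha/D},\quad0<\kappa<D,\tag{2}$$
we have $r_n\asymp\lambda_n^{4\kappa/(4+\kappa)}$ and $m_n\asymp\lambda_n^\kappa$. In general $r_n$ need not behave like a power of $n$.

The procedure uses nested partitions $\mathcal Q_s$ of $\mathcal X$, indexed by $s=2^{-j}$, with the following property.

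**C3:** Each cell of $\mathcal Q_s$ has diameter at most $Cs$ and contains a ball of radius $cs$. For some $\nu\in(0,1]$, the points within distance $t$ of a cell other than their own have volume at most $C(t/s)^\nu$.

Such partitions always exist; see Section 2.2. Let $\Pi_s$ be the space of functions that are polynomials of degree at most two on each cell of $\mathcal Q_s$.

The distance from $\mu$ to $\Pi_s$ is much smaller than $s^2$. Hence, if $\widehat\mu_h$ is farther from $\Pi_s$ than a small multiple of $s^2$, the excess must be noise. The remaining noise is smooth and may be impossible to tell from $\mu$. But it passes almost unchanged through all competing smoothers, so it adds nearly the same amount to each of their risks and can be ignored.

To turn this into a rule, let $\eta=\exp\{-(\log n)^{1/4}\}$, and let $\bar s$ be the largest power of $1/2$ below $\exp\{-(\log n)^{1/2}\}$. With $\underline h=n^{-1/(D+1)}$, define
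$$\mathcal I_n=[\underline h,\eta\bar s],\qquad \mathcal H_n=\{\underline h(1+1/\log n)^k:k\ge0\}\cap\mathcal I_n,\qquad \mathcal S_n=\{2^{-j}:j\ge0\}\cap[\underline h,\bar s].$$
For large $n$, the interval $\mathcal I_n$ contains the candidate set of [11], whatever the value of $\alpha$. Let $h^*$ minimize MISE over $\mathcal I_n$.

**Step 1:** Let $\widehat f(x)$ be the fraction of design points within distance $\bar s$ of $x$, divided by the volume of that part of $\mathcal X$. Write $\|u\|_{\widehat f}^2=\int_{\mathcal X}u^2\widehat f$ and compute
$$\widehat B=\frac{\|\widehat\mu_{\bar s}-\widehat\mu_{2\bar s}\|_{\widehat f}^2}{9\bar s^4}.$$

**Step 2:** For each $h\in\mathcal H_n$, compute
$$\widehat V(h)=\max_{s\in\mathcal S_n}\Big\{\min_{p\in\Pi_s}\|\widehat\mu_h-p\|_{\widehat f}^2-\eta s^4\Big\}.\tag{3}$$

**Step 3:** Let $\widehat h$ minimize $\mathrm{Crit}(h)=\widehat Bh^4+\widehat V(h)$ over $\mathcal H_n$.

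**Theorem 1.** *Suppose A1 and A2 hold.*

*(i) If $m_n=o(r_n)$, then*
$$\mathrm E\Big[\mathrm{ISE}(\widehat h)-\min_{h\in\mathcal H_n}\mathrm{ISE}(h)\,\Big|\,\mathbf X\Big]=o_p(r_n)\quad\text{and}\quad\mathrm E[\mathrm{ISE}(\widehat h)\mid\mathbf X]\le\mathrm{MISE}(h^*)+o_p(r_n).$$

*(ii) Suppose A3 holds. If either A4 holds and $D\ge2$, or $m_n\log^2n=o(r_n)$, then*
$$\mathrm{MISE}(\widehat h)=\mathrm{MISE}(h^*)+o_p(r_n).$$

*(iii) We always have $\mathrm{MISE}(h^*)=O_p(r_n)$. Moreover, $\mathrm{MISE}(h^*)\asymp r_n$ in each of the following cases:*

- *$\bar\rho_n$ is a correlation function and $\Gamma_{ij}\ge c\bar\rho_n(X_i-X_j)$ for some $c>0$;*
- *A4 and (LK) hold.*

The conditions on $m_n$ in (i) and (ii) hold under (LK) and under (2), in every dimension. The first case of (iii) includes A4 with $\rho_n\ge0$. Combining the three parts gives the following.

**Corollary 1.** *Suppose A1 to A4 hold. If $D\ge2$ and $\rho_n\ge0$, or if $D\ge1$ and (LK) holds, then*
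$$\frac{\mathrm{MISE}(\widehat h)}{\mathrm{MISE}(h^*)}=1+o_p(1).$$
*If also $m_n=o(r_n)$, then $\mathrm E[\mathrm{ISE}(\widehat h)\mid\mathbf X]\le(1+o_p(1))\,\mathrm{MISE}(h^*)$.*

For $D\ge2$, one selector is therefore optimal for spherical, exponential, Matérn, inverse quadratic and long-range correlations with any polynomially shrinking range. It remains optimal for any mixture of them that satisfies A1, however the weights and ranges vary with $n$.

### 2.2 Practical issues

If $\mathcal X$ is a box, repeated halving gives partitions satisfying C3. For a general domain we use Theorem 11 of Christ [17]. It gives every doubling metric measure space nested partitions, up to null sets, at the scales $\delta^k$ for some $\delta\in(0,1)$. Each cell has diameter at most $C\delta^k$ and contains a ball of radius $c\delta^k$. At most a fraction $Ct^\nu$ of a cell lies within $t\delta^k$ of its complement. We apply this to $\mathcal X$ with Lebesgue measure and repeat levels to obtain dyadic indices. Since the boundary is Lipschitz, a ball of $\mathcal X$ contains a Euclidean ball of comparable radius, and C3 follows.

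There are $O(\log^2n)$ candidate bandwidths and $O(\log n)$ scales. The inner minimum in (3) is a weighted quadratic fit on each cell. The sequences $\eta$, $\bar s$ and $\underline h$ were chosen to keep the proofs short. They may be multiplied by constants, keeping $\bar s$ dyadic, and such a calibration is necessary at moderate sample sizes. Our claims are asymptotic, and we report no numerical study.

## 3 Minimal Smoothness and the Limits of Adaptation

We now drop A2 and return to the smoothness assumed in [11]. Put
$$c_K=9+\frac{4\int(K-K_2)^2}{D\int K^2},\qquad\text{where }K_2(u)=2^{-D}K(u/2),$$
and define
$$\check h=\max\big\{h\in\mathcal H_n:\ \|\widehat\mu_h-\widehat\mu_{2h}\|^2_{\widehat f}\ge c_K\widehat Bh^4\big\},\tag{4}$$
with $\check h=\underline h$ if the set is empty. This rule also uses no information about the errors.

**Theorem 2.** *Suppose A3, A4 and (LK) hold with $\tau_n=o(n^{-\alpha/(D+4)})$. Then*
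$$\frac{\mathrm{MISE}(\check h)}{\mathrm{MISE}(h^*)}=1+o_p(1),\qquad\frac{|\check h-h^*|}{h^*}=o_p(1),$$
*and*
$$\mathrm{MISE}(\check h)=\Big(1+\frac4D\Big)B^{\frac D{D+4}}\Big(\frac{DC_\sigma}4\int K^2\Big)^{\frac4{D+4}}n^{-\frac{4\alpha}{D+4}}\,(1+o_p(1)),\tag{5}$$
*where $C_\sigma=C_\rho\int_{\mathcal X}\sigma^2f+I(\alpha=1)\int_{\mathcal X}\sigma^2$. Under A2, the same conclusions hold for $\widehat h$.*

These are the three conclusions of [11, Theorem 1], now with $\alpha$ unknown and with heteroscedastic errors. There are two differences in the statement.

First, the constant printed in [11] involves $\int f\Delta\mu$, whereas the integrated squared bias gives $\int f(\Delta\mu)^2$.

Second, [11] allows $\tau_n\asymp n^{-\alpha/(D+4)}$, and an expansion of the form (5) can fail in that case. The proof of Theorem 3(i) gives, for every $a>0$, a model satisfying (LK) with $C_\sigma$ proportional to $a$ and
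$$\mathrm{MISE}(h^*)\le(a+o_p(1))\,n^{-4\alpha/(D+4)}.$$
For small $a$ this is below (5). Corollary 1 does cover this boundary case, because Step 2 assumes no form for the variance.

The next theorem shows that neither A2 nor the restriction $D\ge2$ can be removed from Corollary 1. A selector is any measurable function $\widetilde h$ of the data with values in $\mathcal I_n$. Call it *optimal* for a model if $\mathrm{MISE}(\widetilde h)/\mathrm{MISE}(h^*)\to1$ in probability.

**Theorem 3.** *Fix $\mathcal X$, $f$ and $K$.*

*(i) Let $D\ge1$. No selector is optimal for all $\mu\in C^2$ with $B>0$ and all errors satisfying A3, A4 and (LK). This remains true if $\sigma$ is constant, the fourth cumulants vanish and $\alpha\in\{1/2,1\}$.*

*(ii) Let $D=1$, and fix $\mu$ with $B>0$. No selector is optimal for all Gaussian errors satisfying A1 and A4 with $\sigma=1$ and $\rho_n\ge0$.*

## 4 Discussion

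The best bandwidth can be found even when the variance of the estimator cannot be estimated consistently, because only differences of variances between bandwidths matter. This gives optimality with no model for the correlation and no prior knowledge of the order of the bandwidth.

Three questions remain. First, if positive and negative correlations cancel so strongly that $\mathrm{MISE}(h^*)=o_p(r_n)$, Theorem 1 still bounds the regret but does not give a ratio tending to one. Second, we have not determined the best rate at which the ratio can converge. Third, the constants in $\eta$, $\bar s$ and $\underline h$ need a finite-sample calibration.

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. We write $\mathbb B(x,t)$ for a ball and $d(z)$ for the distance from $z$ to $\partial\mathcal X$. The set $\{z\in\mathcal X:d(z)\le t\}$ has volume at most $Ct$. Put
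$$\delta_n=\bar s+\sup\{|f(x)-f(y)|:x,y\in\mathcal X,\ |x-y|\le4\bar s\}.$$
Then $\delta_n\to0$, and $\delta_n\le C\bar s^\beta$ under A2. Every positive power of $\eta$ or $\bar s$ tends to zero faster than any power of $1/\log n$.

Assumption A1 is in force throughout. The function $v_n$ is nonincreasing, and its definition gives
$$v_n(\lambda h)\le\lambda^{-D}v_n(h)\ \ (\lambda\le1),\qquad v_n(h)\le r_n\ \ (h\ge h_n),\qquad n^{-1}\le h_n^{D+4}\le n^{-1}+m_n.\tag{A.1}$$
In particular, every fixed multiple of $h_n$ eventually lies in $\mathcal I_n$.

Write $\widehat\mu_h=S_hY$, where $(S_hy)(x)=n^{-1}\sum_iw_h(x,X_i)y_i$. With $\pi(u)=(1,u^T)^T$ and $e_1=(1,0,\ldots,0)^T$, the weights are
$$w_h(x,z)=e_1^TM_h(x)^{-1}(\pi K)_h(z-x),\qquad M_h(x)=\frac1n\sum_i(\pi\pi^TK)_h(X_i-x).$$
Let
$$b_h=S_h\mu-\mu,\qquad Z_h=S_h\varepsilon,\qquad V(h)=\mathrm E(\|Z_h\|^2\mid\mathbf X),\qquad b=\tfrac12\mu_2(K)\Delta\mu.$$
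Thus $\mathrm{MISE}(h)=\|b_h\|^2+V(h)$ and $\|b\|^2=B$.

### A.1 Bias and variance

**Lemma A.1.** *There are events $\Omega_n$, determined by $\mathbf X$, with $\mathrm P(\Omega_n)\to1$, on which $\sup|\widehat f/f-1|\le C\delta_n$ and the following hold for all $h,h'\in[\underline h,2\bar s]$ and $x,z\in\mathcal X$.*

*(a) $|w_h(x,z)|\le Ch^{-D}I(|x-z|\le h)$, $\ n^{-1}\sum_i|w_h(x,X_i)|\le C$, and $\|S_hy\|^2\le C|y|^2/n$.*

*(b) If $d(z)>2h$, then $|w_h(x,z)-K_h(z-x)/f(z)|\le C\delta_nh^{-D}I(|x-z|\le h)$.*

*(c) If $h\le h'\le2h$, then $|w_h(x,z)-w_{h'}(x,z)|\le C(h'/h-1)h^{-D}I(|x-z|\le h')$.*

*(d) $\|b_h-h^2b\|\le o(1)h^2$, where the $o(1)$ term is nonrandom and free of $h$.*

*Proof.* Let $q=1/\{(D+1)(D+3)\}$, and divide $\mathbb R^D$ into cubes of side $\ell=n^{-q}\underline h$. Let $\Omega_n$ be the event that the empirical and true probabilities of every cube differ by at most $n^{-q}\ell^D$. By Bernstein's inequality, this fails for a given cube with probability at most
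$$2\exp(-cn^{1-2q}\ell^D)=2\exp(-cn^q).$$
Only polynomially many cubes meet $\mathcal X$, so $\mathrm P(\Omega_n)\to1$.

Let $k$ be a fixed Lipschitz function supported in the unit ball, or the indicator of that ball. Approximating $k_h(\cdot-x)$ by a constant on each cube gives, on $\Omega_n$,
$$\sup_{x,\ h\ge\underline h}\Big|\frac1n\sum_ik_h(X_i-x)-\int_{\mathcal X}k_h(z-x)f(z)\,dz\Big|\le Cn^{-q}\le\delta_n.\tag{A.2}$$
This proves the claim about $\widehat f$.

The kernel is bounded below on some ball $\mathbb B(0,c_0)$, and $\mathcal X\cap\mathbb B(x,c_0h)$ contains a ball of radius $ch$. Hence (A.2) shows that the eigenvalues of $M_h(x)$ are at least $c$. The first two bounds in (a) follow, and the third follows from them by the Cauchy–Schwarz inequality.

If $d(x)>h$, then $M_h(x)=f(x)\operatorname{diag}(1,\mu_2(K)I_D)+O(\delta_n)$, which gives (b). Part (c) holds because $\pi K$ and $\pi\pi^TK$ are Lipschitz.

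Finally, $S_h$ reproduces affine functions, so Taylor's formula gives $|b_h|\le Ch^2$ on $\mathcal X$. Where $d(x)>3h$, it gives $b_h(x)=h^2\{b(x)+o(1)\}$ uniformly, by (b) and (A.2). This proves (d). ∎

From now on we work on $\Omega_n$, and unconditional expectations are restricted to this event. The definition of the estimators outside $\Omega_n$ is immaterial.

A kernel $A(x,z)$, which may depend on $\mathbf X$, acts by $(A\varepsilon)(x)=n^{-1}\sum_iA(x,X_i)\varepsilon_i$. Given a nonrandom $s>0$ and a nonrandom function $\theta\ge0$, we say that $A$ has *type* $(s,\theta)$ if, for a fixed constant $C_0\ge1$,
$$|A(x,z)|\le C_0\min\{\theta(z),1\}\,s^{-D}I(|x-z|\le C_0s).$$

**Lemma A.2.** *There is a function $U$ of $\mathbf X$ with $\mathrm EU\le Cv_n(s)\int_{\mathcal X}\theta$ such that $\mathrm E(\|A\varepsilon\|^2\mid\mathbf X)\le U$ simultaneously for all $A$ of type $(s,\theta)$.*

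*Proof.* The conditional expectation equals $n^{-2}\sum_{i,j}\Gamma_{ij}\int A(x,X_i)A(x,X_j)f(x)\,dx$. It is at most
$$U=\frac C{n^2s^D}\sum_{i,j}\theta(X_i)\,\bar\rho_n(X_i-X_j)\,I(|X_i-X_j|\le2C_0s).\tag{A.3}$$
Separating $i=j$ from $i\ne j$ gives $\mathrm EU\le Cs^{-D}a_n(2C_0s)\int\theta\le Cv_n(s)\int\theta$. ∎

Since $S_h$ has type $(h,1)$, we obtain $\mathrm E\|Z_h\|^2\le Cv_n(h)$. In particular,
$$\mathrm{MISE}(h^*)\le\min_{\mathcal H_n}\mathrm{MISE}=O_p(r_n).\tag{A.4}$$
Also, $N=\|Z_{\bar s}-Z_{2\bar s}\|$ satisfies $\mathrm EN^2\le Cr_n$, and Lemma A.1 gives
$$\widehat B^{1/2}=B^{1/2}+o(1)+O(N/\bar s^2).\tag{A.5}$$
Since $r_n=o(\bar s^4)$, it follows that $\widehat B\to B$ in probability.

**Lemma A.3.** *Let $g\in\mathcal I_n$ be nonrandom, and let $(Z,J)$ be $(Z_g,K)$ or $(Z_g-Z_{2g},K-K_2)$. Then*
$$\mathrm E(\|Z\|^2\mid\mathbf X)=\frac1{n^2}\sum_{i,j}\Gamma_{ij}\frac{(J*J)_g(X_i-X_j)}{f(X_j)}+o_p(v_n(g)).\tag{A.6}$$
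*Suppose $\Gamma_{ij}$ is replaced in this sum by $\sigma(X_i)\sigma(X_j)\varrho_n(X_i-X_j)$, where $\sigma$ is continuous, $\varrho_n(0)=1$ and $|\varrho_n|\le\bar\rho_n$. Then the first term on the right equals*
$$\frac1{ng^D}\int J^2\int_{\mathcal X}\sigma^2+\int_{\mathcal X}\sigma^2f\int(J*J)_g\,\varrho_n+o_p(v_n(g)).\tag{A.7}$$

*Proof.* Write $Z=A\varepsilon$. If $d(X_i)>8g$, Lemma A.1(b) shows that $\int A(x,X_i)A(x,X_j)f(x)\,dx$ differs from $(J*J)_g(X_i-X_j)/f(X_j)$ by at most $C\delta_ng^{-D}I(|X_i-X_j|\le4g)$. For the other $i$, the same bound holds without $\delta_n$. The total error is therefore bounded by (A.3) with $s=g$ and $\theta=\delta_n+I(d\le8g)$. This proves (A.6).

Now make the replacement. The diagonal terms have mean equal to the first term of (A.7), and variance $O(n^{-3}g^{-2D})$. The off-diagonal terms have mean
$$(1-n^{-1})\iint_{\mathcal X^2}\sigma(x)\sigma(y)f(x)\,(J*J)_g(x-y)\,\varrho_n(x-y)\,dy\,dx.$$
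This is the second term of (A.7) up to $o(v_n(g))$, because $\sigma$ is continuous and the strip $\{d\le4g\}$ has vanishing volume. The off-diagonal terms form a U-statistic with variance at most
$$Cg^{-2D}\{a_n(4g)^2/n+a_n(4g)/n^2\}.$$
Since $a_n\ge1/n$, both variances are $O(v_n(g)^2/n)$. ∎

The next lemma shows that severe undersmoothing cannot appreciably reduce the variance.

**Lemma A.4.** *Let $g\in\mathcal I_n$ and $t\in(0,1)$ be nonrandom. There is $U$ with $\mathrm EU\le C(t+\delta_n)v_n(g)$, where $C$ is free of $g$ and $t$, such that*
$$V(g)^{1/2}\le(1+C\delta_n)V(h)^{1/2}+U^{1/2}\qquad\text{for all }h\in[\underline h,tg].$$

*Proof.* Let $(\mathcal Ku)(x)=\int_{\mathcal X}K_g(x-y)u(y)\,dy$. Jensen's inequality gives $\|\mathcal Ku\|\le(1+C\delta_n)\|u\|$.

The kernel of $\mathcal KS_h$ is $\int_{\mathcal X}K_g(x-y)w_h(y,z)\,dy$, which is bounded by $Cg^{-D}I(|x-z|\le2g)$. If $d(z)>2g$, it equals $K_g(x-z)/f(z)+O((t+\delta_n)g^{-D})$, by Lemma A.1(b) and the Lipschitz property of $K$. Hence $S_g-\mathcal KS_h$ has type $(g,\theta)$ with $\theta=t+\delta_n+I(d\le2g)$. Apply Lemma A.2 and the triangle inequality. ∎

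**Corollary A.1.** $\min_{\mathcal H_n}\mathrm{MISE}=\mathrm{MISE}(h^*)+o_p(r_n)$.

*Proof.* Fix $\delta\in(0,1)$, and let $\mathcal J=[\delta^{D+2}h_n,h_n/\delta]$. If $h,h'\in\mathcal J$ and $1\le h'/h\le1+t\le2$, then $S_h-S_{h'}$ has type $(h_n,t)$, with a constant depending on $\delta$. By Lemma A.2,
$$\mathrm E\sup_{h,h'}\mathrm E(\|Z_h-Z_{h'}\|^2\mid\mathbf X)\le C_\delta\,t\,r_n,\tag{A.8}$$
where the supremum is over such pairs. Take $t=1/\log n$ and use Lemma A.1(d). The minima of $\mathrm{MISE}^{1/2}$ over $\mathcal J$ and over $\mathcal J\cap\mathcal H_n$ then differ by $o_p(r_n^{1/2})$.

For $h$ to the left of $\mathcal J$, apply Lemma A.4 with $g=\delta h_n$ and $t=\delta^{D+1}$. By (A.1),
$$\mathrm{MISE}(\delta h_n)^{1/2}\le(1+o(1))\,\mathrm{MISE}(h)^{1/2}+C\delta^2r_n^{1/2}+U^{1/2},\qquad\mathrm EU\le C(\delta+o(1))r_n.$$
To the right of $\mathcal J$ we have $\mathrm{MISE}(h)\ge B\delta^{-4}r_n/2$. In view of (A.4), the claim follows on letting $n\to\infty$ and then $\delta\to0$. ∎

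### A.2 Analysis of the criterion

Let $P_s$ be the orthogonal projection onto $\Pi_s$ for the norm $\|\cdot\|$. We first show that the smooth part of the noise hardly depends on the bandwidth.

**Lemma A.5.** *For nonrandom $s\in\mathcal S_n$ and $\underline h\le h,g\le t\le s$,*
$$\mathrm E\|P_s(Z_h-Z_g)\|^2\le C\{(t/s)^\nu+\delta_n\}\,v_n(s).$$

*Proof.* Write $(P_su)(x)=\int p_s(x,y)u(y)f(y)\,dy$, using an orthonormal basis of polynomials on each cell. The kernel $p_s$ vanishes unless $x$ and $y$ share a cell. By C3 and the equivalence of norms on polynomials, $|p_s|\le Cs^{-D}$, and $p_s(x,\cdot)$ has Lipschitz constant $Cs^{-D-1}$ on each cell.

The kernel of $P_sS_h$ is $\int p_s(x,y)w_h(y,z)f(y)\,dy$, which is bounded by $Cs^{-D}I(|x-z|\le Cs)$. Let $E$ be the set of points within $2t$ of $\partial\mathcal X$ or of a cell other than their own. For $z\notin E$, Lemma A.1(b) shows that this kernel equals
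$$p_s(x,z)+O\big((t/s+\delta_n)s^{-D}\big).$$
The leading term does not involve $h$. Therefore $P_s(S_h-S_g)$ has type $(s,\,t/s+\delta_n+I_E)$. The volume of $E$ is at most $C\{(t/s)^\nu+\delta_n\}$, and Lemma A.2 applies. ∎

For the rest of this subsection, $g$ is the smallest point of $\mathcal H_n$ with $g\ge h_n$. Define
$$L(h)=Bh^4+\|Z_h\|^2,\qquad G(h)=\min_{s\in\mathcal S_n}\{\|P_sZ_h\|^2+\eta s^4\}.$$
Note that $\mathrm EL(g)\le Cr_n$.

The symbol $\xi_n$ denotes nonnegative random variables, free of $h$, with $\mathrm E\xi_n=o(r_n)$. We write $F(h)\approx F'(h)$ if there is a nonrandom $\zeta_n\to0$ such that
$$|F(h)-F'(h)|\le\zeta_nL(h)+\xi_n\qquad\text{for all }h\in\mathcal H_n.$$

Let $s(h)$ be the smallest element of $\mathcal S_n$ that is at least $\eta^{-1/8}\max(h,g)$. It exists because $\max(h,g)\le\eta\bar s$. Put
$$T_n=\max_{h\in\mathcal H_n}\ \max_{s\in\mathcal S_n,\ s\ge s(h)}\|P_s(Z_h-Z_g)\|.$$
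There are $O(\log^3n)$ pairs $(h,s)$, and $v_n(s)\le r_n$ for each of them. Under A2, Lemma A.5 therefore gives
$$\mathrm ET_n^2\le C(\log n)^3(\eta^{\nu/8}+\bar s^\beta)\,r_n=o(r_n/\log n).\tag{A.9}$$

**Theorem A.1.** *Under A1 and A2, $\mathrm{Crit}(h)\approx L(h)-G(g)$.*

*Proof.* The argument has three steps.

*Step 1: $\widehat Bh^4\approx Bh^4$.* Since $h\le\eta\bar s$, (A.5) gives
$$\widehat B^{1/2}h^2=(B^{1/2}+o(1))h^2+O(\eta^2N).$$
Squaring yields $|\widehat B-B|h^4\le o(1)h^4+C\eta^2N^2$.

*Step 2: $\widehat V(h)\approx\|Z_h\|^2-G(h)$.* Write $(I-P_s)\widehat\mu_h=(I-P_s)Z_h+e$, where $e=(I-P_s)(\mu+b_h)$. Taylor's formula, the continuity of $b$ and Lemma A.1(d) give
$$\|e\|\le Cs^{2+\beta}+o(1)h^2.$$
As $\bar s^{2\beta}/\eta\to0$, we have $\|e\|^2\le\zeta_n^2(\eta s^4+h^4)$ for a nonrandom $\zeta_n\to0$. Consequently,
$$\big|\|(I-P_s)\widehat\mu_h\|^2-\|(I-P_s)Z_h\|^2\big|\le\zeta_n\|Z_h\|^2+2\zeta_n(\eta s^4+h^4).$$
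Replacing $f$ by $\widehat f$ multiplies the squared distance to $\Pi_s$ by $1+O(\delta_n)$. By Pythagoras' theorem, the expression in braces in (3) is thus
$$\|Z_h\|^2-(1+o(1))\{\|P_sZ_h\|^2+\eta s^4\}+o(1)L(h).$$
Here the $o(1)$ terms have a nonrandom bound that is uniform in $h$ and $s$. Now maximize over $s$. The smallest element of $\mathcal S_n$ is at most $2h$, so $G(h)\le CL(h)$, and the claim follows.

*Step 3: $G(h)\approx G(g)$.* Fix $h$, and let $G'$ be defined like $G$ with the minimum restricted to $s\ge s(h)$. The spaces $\Pi_s$ are nested, so $\|P_{s(h)}u\|\le\|P_su\|$ for $s\le s(h)$. Hence, at both $h$ and $g$,
$$0\le G'-G\le\eta\,s(h)^4\le16\eta^{1/2}(h^4+g^4).$$
Moreover,
$$|G'(h)-G'(g)|\le T_n^2+2T_n\|Z_g\|.\tag{A.10}$$
The right side has expectation $o(r_n)$ by (A.9). This proves the third claim, and the three claims together give the theorem. ∎

To pass from $L$ to MISE, we need the rough part of the noise to concentrate. Let $A_h:\mathbb R^n\to L^2(f)$, $h\in\mathcal H_n$, be linear maps determined by $\mathbf X$, and put $E_h=\mathrm E(\|A_h\varepsilon\|^2\mid\mathbf X)$. Under A3,
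$$\mathrm{Var}(\|A_h\varepsilon\|^2\mid\mathbf X)\le C\|A_h\Gamma A_h^*\|_{\rm op}\,E_h.$$
Chebyshev's inequality and a union bound over $\mathcal H_n$ then give
$$\max_h\|A_h\Gamma A_h^*\|_{\rm op}=o_p\Big(\frac{r_n}{\log^2n}\Big)\quad\Longrightarrow\quad\max_h\frac{\big|\|A_h\varepsilon\|^2-E_h\big|}{E_h+r_n}=o_p(1).\tag{A.11}$$

**Lemma A.6.** *(a) If $m_n\log^2n=o(r_n)$, then $\|\Gamma\|_{\rm op}/n=o_p(r_n/\log^2n)$. The hypothesis of (A.11) then holds for $A_h=(I-P_{\bar s})S_h$ and for $A_h=S_h-S_{2h}$.*

*(b) If A4 holds and $D\ge2$, the hypothesis of (A.11) holds for $A_h=(I-P_{\bar s})S_h$.*

*Proof.* (a) Apply Bernstein's inequality to $\sum_j\bar\rho_n(X_i-X_j)$, conditionally on $X_i$. With probability tending to one, all absolute row sums of $\Gamma$ are at most $C(nm_n+\log n)$. Since $r_n\ge n^{-4/(D+4)}$, the first claim follows. The second follows from Lemma A.1(a).

(b) By Bochner's theorem, $\rho_n(|u|)=\int e^{i\omega\cdot u}F(d\omega)$ for $u\ne0$, where $F$ is rotation invariant with mass at most one. Put $R=\bar s^{-1/2}$. Split $\Gamma=\Gamma^0+\Gamma^{\rm lo}+\Gamma^{\rm hi}$ according to the nugget, the frequencies $|\omega|\le R$, and the frequencies $|\omega|>R$. The nugget contributes $O(1/n)$ to the operator norm.

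Let $\Phi$ be the convolution with itself of a smooth radial probability density supported in $\mathbb B(0,1/2)$. Its Fourier transform $\mathcal F\Phi$ is nonnegative and is bounded below on the unit ball.

*Low frequencies.* Since $1/R\ge h_n$,
$$F(\mathbb B(0,R))\le C\int\mathcal F\Phi(\omega/R)\,F(d\omega)=CR^D\int\Phi(Ru)\rho_n(|u|)\,du\le Cr_n.$$
Let $\beta'$ be the Hölder exponent of $\sigma$. Then $\Gamma^{\rm lo}$ is the covariance matrix, at the design points, of a centered Gaussian field $W$ independent of $\mathbf X$, with
$$\mathrm E\{W(x)-W(y)\}^2\le Cr_n(R^2|x-y|^2+|x-y|^{2\beta'}).$$
On each cell of $\mathcal Q_{\bar s}$, approximate $S_hW$ by the value of $W$ at one point of the cell. The weights $w_h(x,X_i)/n$ sum to one, have bounded absolute sum, and vanish beyond distance $h\le\bar s$. Thus, for every $h$,
$$\|A_h\Gamma^{\rm lo}A_h^*\|_{\rm op}\le\operatorname{tr}(A_h\Gamma^{\rm lo}A_h^*)\le Cr_n(\bar s+\bar s^{2\beta'}).$$

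*High frequencies.* For $D\ge2$, the average of $e^{ik\cdot u}$ over the sphere $|u|=t$ is at most $C\min\{1,(|k|t)^{-1/2}\}$ in modulus. Hence, for $|k|\ge R-1$,
$$
\begin{aligned}
F(\mathbb B(k,1))&\le C\int\mathcal F\Phi(\omega-k)\,F(d\omega)=C\int\Phi(u)\rho_n(|u|)e^{ik\cdot u}\,du\\
&\le C\{a_n(R^{-1/2})+R^{-1/4}a_n(1)\}\le CR^{-1/4}r_n.
\end{aligned}
$$
The last step uses $a_n(t)\le t^Dr_n$ for $t\ge h_n$. So the restriction $F^{\rm hi}$ of $F$ to $|\omega|>R$ gives mass at most $CR^{-1/4}r_n$ to every unit ball.

Let $\chi$ be smooth, compactly supported and equal to one on $\mathcal X$. For a function $u$ supported in $\mathcal X$, the identity $u=u\chi$ and the Cauchy–Schwarz inequality give
$$|\mathcal Fu(\omega)|^2\le C\int|\mathcal Fu(k)|^2\,|\mathcal F\chi(\omega-k)|\,dk.$$
Since $\mathcal F\chi$ decays rapidly, Plancherel's theorem yields
$$\int|\mathcal Fu|^2\,dF^{\rm hi}\le CR^{-1/4}r_n\int u^2.\tag{A.12}$$

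Now $\Gamma^{\rm hi}$ is the Gram matrix of the bounded i.i.d. vectors
$$y_i=\sigma(X_i)\big(\cos(\omega\cdot X_i),\ \sin(\omega\cdot X_i)\big)\in L^2(F^{\rm hi};\mathbb R^2).$$
By (A.12),
$$\Lambda:=\|\mathrm E\,y_1\otimes y_1\|_{\rm op}=\sup_{\|u\|=1}\int|\mathcal F(u\sigma f)|^2\,dF^{\rm hi}\le CR^{-1/4}r_n,$$
where expectations are unrestricted for the rest of this proof. Rudelson's lemma [18] states that, for $n$ fixed vectors and independent random signs,
$$\mathrm E\Big\|\sum_i\pm\,y_i\otimes y_i\Big\|_{\rm op}\le C\sqrt{\log n}\ \max_i\|y_i\|\ \Big\|\sum_iy_i\otimes y_i\Big\|_{\rm op}^{1/2}.$$
By symmetrization, $x=\mathrm E\|\Gamma^{\rm hi}\|_{\rm op}/n$ satisfies $x\le\Lambda+C(x\log n/n)^{1/2}$. Hence $x\le2\Lambda+C\log n/n$. Finally, $\|A_h\Gamma^{\rm hi}A_h^*\|_{\rm op}\le C\|\Gamma^{\rm hi}\|_{\rm op}/n$ by Lemma A.1(a). All three contributions are $o_p(r_n/\log^2n)$. ∎

**Proof of Theorem 1(i).** Write $P=P_{\bar s}$. By Lemma A.1(d), $\mathrm{ISE}(h)\approx L(h)+2h^2\langle b,Z_h\rangle$. Also,
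$$|\langle b,Z_h\rangle|\le|\langle b,Z_g\rangle|+\|b\|T_n+\|(I-P)b\|\,(\|Z_h\|+\|Z_g\|).$$
Here $\|(I-P)b\|\to0$. The variable $\langle b,Z_g\rangle$ is a linear combination of the errors with coefficients $O(1/n)$, so
$$\mathrm E\langle b,Z_g\rangle^2\le C(m_n+1/n)=o(r_n).$$
Apply $2h^2x\le\zeta_nh^4+x^2/\zeta_n$ to $x=|\langle b,Z_h\rangle|$, with $\zeta_n\to0$ slowly enough. This gives $\mathrm{ISE}(h)\approx L(h)$.

Let $h^\circ$ minimize ISE over $\mathcal H_n$. Theorem A.1 and $\mathrm{Crit}(\widehat h)\le\mathrm{Crit}(h^\circ)$ imply
$$0\le\mathrm{ISE}(\widehat h)-\mathrm{ISE}(h^\circ)\le o(1)\{L(\widehat h)+L(h^\circ)\}+\xi_n.$$
Comparing each of the two minimizers with $g$ shows that $L(\widehat h)$ and $L(h^\circ)$ are at most $2L(g)+\xi_n$. The right side therefore has expectation $o(r_n)$, and Markov's inequality gives the first claim. The second follows from Corollary A.1, because $\mathrm E[\mathrm{ISE}(h^\circ)\mid\mathbf X]\le\min_{\mathcal H_n}\mathrm{MISE}$. ∎

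**Proof of Theorem 1(ii).** With $P=P_{\bar s}$, decompose
$$\|Z_h\|^2=\|(I-P)Z_h\|^2+\|PZ_h\|^2.$$
By Lemma A.6 and (A.11), the first term equals its conditional mean up to $o_p(1)\{V(h)+r_n\}$, uniformly on $\mathcal H_n$. The second differs from $\|PZ_g\|^2$ by at most the right side of (A.10). Thus, uniformly on $\mathcal H_n$,
$$L(h)=\mathrm{MISE}(h)+c_n+o_p(1)\{\mathrm{MISE}(h)+r_n\},$$
where $c_n=\|PZ_g\|^2-\mathrm E(\|PZ_g\|^2\mid\mathbf X)=O_p(r_n)$. Theorem A.1 now gives
$$\mathrm{Crit}(h)=\mathrm{MISE}(h)+c_n-G(g)+o_p(1)\{\mathrm{MISE}(h)+r_n\}.$$
The term $c_n-G(g)$ is free of $h$. Comparing $\widehat h$ with the minimizer of MISE on $\mathcal H_n$ and using (A.4), we obtain $\mathrm{MISE}(\widehat h)=\min_{\mathcal H_n}\mathrm{MISE}+o_p(r_n)$. Corollary A.1 completes the proof. ∎

**Proof of Theorem 1(iii).** The upper bound is (A.4). For the lower bound, it suffices to find a nonrandom $g'\asymp h_n$ with $V(g')\ge(c-o_p(1))r_n$. Indeed, fix a small $t>0$. By Lemma A.4, with probability at least $1-Ct-o(1)$, we then have $V(h)\ge cr_n/4$ for all $h\in[\underline h,tg']$. For $h>tg'$, the squared bias is at least $B(tg')^4/2$.

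In the first case we use the classical doubling property of nonnegative correlation functions. Let $Q$ be a cube of diameter $h\le1$, and $Q'$ any translate of it. Positive definiteness gives
$$\int_Q\int_{Q'}\bar\rho_n(x-y)\,dy\,dx\le\int_Q\int_Q\bar\rho_n(x-y)\,dy\,dx\le\mathrm{vol}(Q)\int_{|u|\le h}\bar\rho_n.$$
For $t\ge h$, cover the $t$-neighborhood of $Q$ by $C(t/h)^D$ translates. This gives $a_n(t)\le C(t/h)^Da_n(h)$, and so $v_n(h)\le Ch^{-D}a_n(h)$.

The function $K*K$ is nonnegative and is bounded below on some ball $\mathbb B(0,c_0)$ with $c_0\le1$. Inserting $\Gamma_{ij}\ge c\bar\rho_n(X_i-X_j)$ in (A.6) and using (A.7),
$$V(h_n)\ge c\,h_n^{-D}a_n(c_0h_n)-o_p(r_n)\ge c\,v_n(c_0h_n)-o_p(r_n)\ge(c-o_p(1))\,r_n.$$

In the second case, note that $J*J$ is bounded and Lipschitz, with $(J*J)(0)=\int J^2$. For $g'\asymp n^{-\alpha/(D+4)}$, Lemma A.3 and (LK) therefore give
$$\mathrm E(\|Z\|^2\mid\mathbf X)=\frac1{n^\alpha g'^D}\Big\{C_\sigma\int J^2+O(\tau_n/g')+o_p(1)\Big\}.\tag{A.13}$$
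Take $J=K$, and let $g'$ be a sufficiently large multiple of $n^{-\alpha/(D+4)}$. ∎

### A.3 Proof of Theorem 2

Under (LK), A1 holds, $h_n\asymp n^{-\alpha/(D+4)}$, and $m_n\log^2n=o(r_n)$. Section A.1, Lemma A.6, (A.11) and (A.13) do not use A2. Define $h_0$ by
$$h_0^{D+4}=\frac{DC_\sigma\int K^2}{4Bn^\alpha}.$$
Since $\tau_n=o(h_0)$, (A.13) gives, for each fixed $y>0$ and in probability,
$$\frac{V(yh_0)}{Bh_0^4}\to\frac4Dy^{-D},\qquad\frac{\mathrm E(\|Z_{yh_0}-Z_{2yh_0}\|^2\mid\mathbf X)}{Bh_0^4}\to(c_K-9)\,y^{-D}.\tag{A.14}$$
By (A.8), both limits are uniform on compact subsets of $(0,\infty)$.

It follows that $\mathrm{MISE}(yh_0)/(Bh_0^4)$ converges locally uniformly to $y^4+(4/D)y^{-D}$. This function has its unique minimum $1+4/D$ at $y=1$. Large $y$ are excluded by the bias. Small $y$ are excluded by Lemma A.4 with $g=\delta h_0$ and $t=\delta^{D+1}$, because the first limit in (A.14) at $y=\delta$ tends to infinity as $\delta\to0$. Thus
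$$\mathrm{MISE}(h^*)=(1+4/D)\,Bh_0^4\,(1+o_p(1)),$$
which is the right side of (5). Moreover, a random $h\in\mathcal I_n$ satisfies $\mathrm{MISE}(h)/\mathrm{MISE}(h^*)\to1$ if and only if $h/h_0\to1$, both in probability. This applies to $h^*$ and, under A2, to $\widehat h$ by Corollary 1.

It remains to show that $\check h/h_0\to1$. We expand $\|\widehat\mu_h-\widehat\mu_{2h}\|^2$ into three terms.

- The bias term is $\|b_h-b_{2h}\|^2=9Bh^4(1+o(1))$.
- The cross term has conditional mean zero and conditional variance at most $Ch^4\|\Gamma\|_{\rm op}/n$. By Lemma A.6(a) and a union bound, it is $o_p(1)h^2r_n^{1/2}$ uniformly on $\mathcal H_n$.
- The noise term concentrates around its conditional mean as in (A.11). That mean is given by (A.14) for $h/h_0$ in compact sets. For all $h$, it is at most $Ch^{-D}n^{-2}\sum_{i,j}|\Gamma_{ij}|=O_p(1)\,n^{-\alpha}h^{-D}$.

Since $\widehat B\to B$ and $\sup|\widehat f/f-1|\to0$, we obtain, uniformly over $h\in\mathcal H_n$ with $h\ge h_0/2$,
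$$\frac{\|\widehat\mu_h-\widehat\mu_{2h}\|_{\widehat f}^2}{\widehat Bh^4}=9+(c_K-9)\Big(\frac{h_0}h\Big)^{D+4}+o_p(1).$$
The leading expression is strictly decreasing in $h$ and equals $c_K$ at $h_0$. Hence (4) gives $\check h/h_0\to1$ in probability. ∎

### A.4 Proof of Theorem 3

Both parts use covariances of the form
$$\Gamma_{ij}=(\sigma^2-a\tau^4)\,\rho_n^0(X_i-X_j)+a\tau^4\,\psi\Big(\frac{X_i-X_j}\tau\Big).\tag{A.15}$$
Here $a,\sigma>0$ are constants, and $\tau$ is a negative power of $n$ with $n\tau^{D+4}\to\infty$. The functions $\rho_n^0$ and $\psi$ are nonnegative isotropic correlation functions, and $\int\rho_n^0=O(1/n)$. We require $\psi(u)\ge1-C|u|^2$ everywhere and $\psi(u)\le1-c|u|^2$ near zero.

For fixed $y>0$ we have $v_n(y\tau)=O(\tau^4)$, so Lemmas A.1 and A.3 give
$$\tau^{-4}\,\mathrm{MISE}(y\tau)=By^4+a\int(K*K)(u)\,\psi(yu)\,du+o_p(1).$$
For small $y$, the limit is at most $By^4+a-cay^2$, which is less than $a$. Hence, for some $a_0<a$,
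$$\mathrm{MISE}(h^*)\le(a_0+o_p(1))\,\tau^4.$$
On the other hand, the weights sum to one and have bounded absolute sum. The second component of (A.15) alone therefore gives $V(h)\ge a\tau^4(1-Ch^2/\tau^2)$. Also $\mathrm{MISE}(h)\ge Bh^4/2$ on $\mathcal I_n$. So there is $y_0>0$, depending on the model, such that every optimal selector satisfies
$$\mathrm P\big(y_0\tau<\widetilde h\le(4a/B)^{1/4}\tau\big)\to1.\tag{A.16}$$

**Part (i).** Let $\varphi\ge0$ be smooth, radial and compactly supported, with $\int\varphi^2=1$. Take
$$\psi=\varphi*\varphi,\qquad\rho_n^0(u)=\psi(n^{1/D}u),\qquad\tau=n^{-1/\{2(D+4)\}},\qquad t_n=n^{-3/\{4(D+4)\}}.$$
Then (A.15) satisfies (LK) with $\alpha=1/2$ and $\sigma^2C_\rho=a\int\psi$.

We first construct a field with covariance $\psi$ and uniformly bounded derivatives. Choose a smooth function $\chi$ supported in $(-1,1)^D$ with $\sum_{j\in\mathbb Z^D}\chi(z-j)^2=1$. Let $(\phi_k)$ be the real trigonometric orthonormal basis of $L^2([-1,1]^D)$, and set
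$$g_{jk}(x)=\int\varphi(x-z)\chi(z-j)\phi_k(z-j)\,dz,\qquad W(x)=\sum_{j,k}\vartheta_{jk}\,g_{jk}(x).$$
The $\vartheta_{jk}$ are independent and take the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. They have unit variance and zero fourth cumulant. Hence the fourth cumulants of $W$ vanish, and Parseval's identity shows that $W$ has covariance $\psi(x-y)$.

For each $x$, only boundedly many $j$ contribute. The coefficients $g_{jk}(x)$ and their derivatives decay rapidly in $k$, uniformly in $x$ and $j$. So every realization of $W$ has norm at most $C$ in $C_b^2$, the Banach space of functions on $\mathbb R^D$ with bounded continuous derivatives up to order two.

Given $\mathbf X$, let $(\varepsilon_i^0)$ be centered Gaussian with covariances $\rho_n^0(X_i-X_j)$. This matrix is almost surely nonsingular, since $\mathcal F\psi$ is nonnegative and is positive on an open set. Let $\mathrm P_{\mu,\sigma}$ be the law of the data when $Y_i=\mu(X_i)+\sigma\varepsilon_i^0$. The parameter ranges over
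$$\Theta=\{(\mu,\sigma)\in C_b^2\times(0,\infty):B>0\},$$
which is an open subset of a Banach space. These models satisfy (LK) with $\alpha=1$.

Suppose $\widetilde h$ is optimal for every model in the statement. Under $\mathrm P_{\mu,\sigma}$ we have $\mathrm{MISE}(h^*)=O_p(n^{-4/(D+4)})=o_p(t_n^4)$. Hence $\mathrm P_{\mu,\sigma}(\widetilde h>t_n)\to0$, and the sets
$$\Theta_m=\{(\mu,\sigma)\in\Theta:\ \mathrm P_{\mu,\sigma}(\widetilde h>t_n)\le1/2\ \text{ for all }n\ge m\}$$
cover $\Theta$. For fixed $n$, the law $\mathrm P_{\mu,\sigma}$ is continuous in total variation in $(\mu,\sigma)$, so each $\Theta_m$ is closed in $\Theta$. By Baire's theorem, some $\Theta_m$ contains a ball. Call its center $(\mu_0,\sigma_0)$.

Now consider the regression function $\mu_0$ with errors
$$\varepsilon_i=(\sigma_0^2-a\tau^4)^{1/2}\varepsilon_i^0+a^{1/2}\tau^2\,W(X_i/\tau),$$
where $W$ is independent of everything else. These errors have covariance (A.15) and vanishing fourth cumulants. Given $W$, the data have law $\mathrm P_{\mu,\sigma}$ with
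$$\mu=\mu_0+a^{1/2}\tau^2W(\cdot/\tau),\qquad\sigma^2=\sigma_0^2-a\tau^4.$$
The $C_b^2$ norm of $\mu-\mu_0$ is at most $Ca^{1/2}$. For small $a$ and large $n$, this parameter lies in the ball for every realization of $W$. Therefore $\mathrm P(\widetilde h>t_n)\le1/2$. Since $t_n=o(\tau)$, this contradicts (A.16).

**Part (ii).** Take $\sigma=1$, $\rho_n^0(u)=I(u=0)$, $\psi(u)=(1+\cos u)/2$ and $\tau=n^{-1/6}$. Gaussian errors with covariance (A.15) are given by
$$\varepsilon_i=\varepsilon_i'+\tau^2\{\vartheta_0+\vartheta_1\cos(X_i/\tau)+\vartheta_2\sin(X_i/\tau)\},$$
where the variables $\varepsilon_i'\sim N(0,1-a\tau^4)$ and $\vartheta_k\sim N(0,a/2)$ are all independent. Assumptions A1 and A4 hold, and $\rho_n\ge0$.

For two fixed values of $a$, the laws of $(\varepsilon_i')_{i\le n}$ are at total variation distance $O(\sqrt n\,\tau^4)=o(1)$. The laws of $(\vartheta_0,\vartheta_1,\vartheta_2)$ are equivalent and do not depend on $n$. The two sequences of data laws are therefore mutually contiguous.

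Let $y_0$ be the constant in (A.16) for $a=1$, and choose $a'>0$ with $(4a'/B)^{1/4}\le y_0$. For a selector that is optimal in both models, the probability of $\{\widetilde h\le y_0\tau\}$ tends to zero when $a=1$ and to one when $a=a'$. This contradicts contiguity. ∎
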